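# Linear Hierarchical Embeddings Are Near-Optimal for Distributed Gaussian Forecasting at Near-Centralized Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study real-time forecasting when $K$ nodes observe a Gaussian signal of known law through independent Gaussian sensor noise. In a hierarchical forecaster, each node sends an embedding of its own stream to a server and hears nothing from its peers. We compare this design with arbitrary nonlinear, interactive protocols. Call a protocol *$\kappa$-competitive* if, at every time, it estimates every linear function of the signal with at most $\kappa$ times the centralized mean squared error.

We show that a convex program gives the least information such a protocol must communicate, to within a factor $\kappa$. The upper bound is attained by one-way, time-varying linear local models with added noise. Thus, at accuracy $1+\varepsilon$, nonlinearity and interaction together save at most a factor $1+\varepsilon$, whatever the number of nodes, dimensions, memory or signal-to-noise ratio. The construction can be implemented in bits, with an arbitrarily small loss in rate and accuracy and a logarithmic overhead per message.

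We also show that a $\kappa$-competitive protocol that communicates $\mathcal I$ nats is matched, on all linear tasks at all times, by randomized noiseless linear embeddings of expected total size at most $2\min\{\kappa,K\}\mathcal I$. The constant 2 is sharp.

## 1 Introduction

Many forecasting problems involve correlated streams that are recorded at different sites. Ye et al. proposed the DIVIDE framework for this setting. Each node turns its own history into a small embedding, and a global model fuses the embeddings to serve local and global tasks at several horizons. In their experiments this design comes close to centralized accuracy. Their theory concerns convergence of training to a stationary point, and does not say whether the design itself is a good one.

We ask how much the nodes must communicate to approach centralized accuracy, and whether any other architecture could do with less. There are four obstacles.

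– ❶ The competitors include arbitrary neural encoders. Gaussian data do not rule out nonlinear gains, since lattice codes can beat linear Gaussian schemes by an unbounded factor (Krithivasan & Pradhan, 2009).

– ❷ The competitors may use feedback and any number of peer-to-peer exchanges per time step.

– ❸ Forecasts are due in every round, so coding over long blocks of time is not allowed.

– ❹ With one round and no interaction, the problem already contains the vector Gaussian CEO problem under a covariance constraint. Its known inner and outer bounds do not match in general (Ekrem & Ulukus, 2014; Wang & Chen, 2014).

**Contributions.** We assume a Gaussian signal of known law, independent Gaussian sensor noise and a finite horizon. We need no stationarity, Markov property or mixing.

➤ **The optimal cost.** A convex program determines the least information cost of a $\kappa$-competitive protocol to within a factor $\kappa$ (Theorem 4.2). Its solution specifies one-way linear local models.

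➤ **Linearization of every protocol.** Any protocol of finite cost can be replaced by one-way linear embeddings with no increase in mean squared error on any linear task at any time. For a $\kappa$-competitive protocol, at most $2\min\{\kappa,K\}$ real numbers are sent per nat, in expectation (Theorem 4.1).

➤ **Finite messages.** The linear scheme has a zero-delay binary implementation that uses shared randomness and no feedback (Theorem 4.3).

## 2 Preliminaries

There are $K$ nodes and $N$ rounds. In round $n$, node $k$ reads $\mathbf x_k^n\in\mathbb R^{d_k}$.

***Assumption* 1.** The readings are
$$\mathbf x_k^n=H_k^n\xi+\mathbf w_k^n ,$$
where the matrices $H_k^n$ are known, and $\xi\in\mathbb R^p$ and all the $\mathbf w_k^n$ are independent standard Gaussian vectors.

The vector $\xi$ generates the entire signal path, including its future. Stacking over time gives $\mathbf x_k=H_k\xi+\mathbf w_k$, and stacking over nodes gives $\mathbf x=H\xi+\mathbf w$. Put $\zeta=(\xi,\mathbf w)$.

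Let $E_k^n$ project onto the coordinates of $\mathbf x_k$ that are read in rounds $1,\dots,n$, and let $E^n=\operatorname{diag}(E_1^n,\dots,E_K^n)$. For $\Omega\succeq0$, define
$$C(\Omega)=(I+H^\top\Omega H)^{-1}.$$
A centralized forecaster estimates $\xi$ in round $n$ with error covariance $C(E^n)$. Information is measured in nats.

*Remark* 1 (**Model generality**). The signal may have any covariance across nodes and time, and the nodes may have different dimensions. Any nonsingular noise covariance within a node reduces to Assumption 1 by local causal whitening.

## 3 The proposed framework

### 3.1 Problem formulation

➤ **Protocols.** There is a public random seed, and each node has a private seed. The seeds and $\zeta$ are mutually independent. In each round the nodes write finitely many messages on a board that everyone can read. The board and the public seed determine who speaks next and when the round ends. A message is any measurable function of the board, the public seed, the speaker's seed and the speaker's readings so far. This model includes server feedback at no charge.

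Let $M^n$ consist of the public seed and the board after round $n$. The *information cost* of a protocol $\Pi$ is the mutual information
$$\mathcal I(\Pi)=\mathsf I(\mathbf x;M^N).$$
If the messages are prefix-free binary strings of expected total length $b$, then $\mathcal I(\Pi)\le b\ln2$. A protocol is *one-way* if no node's messages depend on those of other nodes. Hierarchical forecasters are one-way.

➤ **Accuracy.** Put $D^n=\mathbb E\operatorname{Cov}(\xi\mid M^n)$. The protocol is *$\kappa$-competitive* if
$$D^n\preceq\kappa\,C(E^n)\qquad(n=1,\dots,N).\tag{1}$$
Every linear function of future readings equals some $a^\top\xi$ plus unpredictable noise. Hence (1) covers local forecasts, aggregates and all horizons at once. It also covers past and present signal values, so it is stronger than accuracy on one chosen forecast.

A protocol with boards $\tilde M^n$ *dominates* $\Pi$ if
$$\mathbb E\operatorname{Cov}(\zeta\mid\tilde M^n)\preceq\mathbb E\operatorname{Cov}(\zeta\mid M^n)\qquad(n=1,\dots,N).$$
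It then has no larger mean squared error on any linear function of the signal and the readings.

**Problem.** Determine $\mathcal I^*(\kappa)$, the infimum of $\mathcal I(\Pi)$ over all $\kappa$-competitive protocols.

### 3.2 Prototype algorithm with noisy embeddings

A *chain* is a sequence of symmetric matrices $\Omega^n=\operatorname{diag}(\Omega_1^n,\dots,\Omega_K^n)$ such that
$$0=\Omega^0\preceq\Omega^1\preceq\dots\preceq\Omega^N\prec I,\qquad \Omega^n=E^n\Omega^nE^n.\tag{2}$$
Informally, $\Omega_k^n$ records how much node $k$ has disclosed by round $n$ in each direction of its data.

---

**Algorithm 1** Noisy linear embeddings

1. **Input:** a chain.
2. Set $L_k^n=(I-\Omega_k^n)^{-1}-I$ and $A_k^n=(L_k^n-L_k^{n-1})^{1/2}$.
3. In round $n$, node $k$ sends $\mathbf u_k^n=A_k^n\mathbf x_k+\mathbf g_k^n$, where $\mathbf g_k^n$ is fresh standard Gaussian noise.
4. The server regresses each target linearly on the embeddings received so far.

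---

By (2), $L_k^n-L_k^{n-1}$ is positive semidefinite and is supported on rounds $1,\dots,n$. Thus $A_k^n$ exists and uses only readings that the node already has.

*Remark* 2 (**Limitations**). These embeddings may carry little information and still have many coordinates. The next algorithm makes them short.

### 3.3 Algorithm without noise

List the scalar coordinates sent by Algorithm 1, round by round, as $u_j=y_j+g_j$. Here $y_j$ is the noiseless part.

---

**Algorithm 2** Short noiseless embeddings

1. In advance, compute the constants $v_j=\operatorname{Var}(y_j\mid u_1,\dots,u_{j-1})$.
2. Using the public seed, keep each index $j$ independently with probability $v_j/(1+v_j)$.
3. In each round, every node sends its kept values $y_j$ for that round.
4. The server regresses each target linearly on the values received so far.

---

Correlations among streams enter through the precomputed numbers $v_j$. A coordinate that the server can already predict well is rarely sent.

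*Remark* 3 (**Communication**). Lemma B.4 shows that Algorithm 2 dominates Algorithm 1. The expected number of scalars it sends is at most twice the information cost of Algorithm 1. This bound is on the total over all nodes and rounds.

## 4 Optimality guarantees

All results hold under Assumption 1. The proofs are in Appendix B.

**Theorem 4.1 (Linearization).** *Let $\Pi$ be any protocol with $\mathcal I(\Pi)<\infty$, and let $\kappa\ge1$ satisfy $D^N\preceq\kappa C(E^N)$.*

*(a) For some chain, Algorithm 1 dominates $\Pi$ and has information cost at most*
$$\min\{\kappa\,\mathcal I(\Pi),\ \ \mathcal I(\Pi)+\mathsf I(\xi;\mathbf x)\}.$$

*(b) Some one-way protocol dominates $\Pi$ and sends, in expectation, at most*
$$2\min\{\kappa,K\}\,\mathcal I(\Pi)$$
*scalars in total. Each scalar is a noiseless linear function of its sender's readings so far, chosen by the public seed.*

The hypothesis concerns only the last round, and every protocol satisfies it with $\kappa=1+\|H\|^2$. For example, suppose a neural message-passing system is $(1+\varepsilon)$-competitive and exchanges $b$ bits. Then one-way linear embeddings with at most $1.39(1+\varepsilon)b$ coordinates in expectation do at least as well on every linear task.

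Next, let $s_1,\dots,s_p$ be the eigenvalues of $H^\top H$, and let $\ln^+=\max\{\ln,0\}$. For $\kappa>1$, define
$$V(\kappa)=\frac12\sum_{i=1}^p\ln^+\frac{1+s_i}{\kappa}+\min\Big\{-\frac12\sum_{k=1}^K\ln\det(I-\Omega_k^N)\Big\}.\tag{3}$$
The minimum is over chains satisfying
$$I+H^\top\Omega^nH\succeq\kappa^{-1}(I+H^\top E^nH)\qquad(n=1,\dots,N).\tag{4}$$
This is a convex log-determinant program of polynomial size. The chain $\Omega^n=E^n/\kappa$ is feasible, and the minimum is attained because the sublevel sets are compact.

**Theorem 4.2 (Optimal cost).** *For every $\kappa>1$,*
$$V(\kappa)\le\mathcal I^*(\kappa)\le\kappa V(\kappa).$$
*With a minimizing chain, Algorithm 1 is $\kappa$-competitive and has information cost at most $\kappa V(\kappa)$. Algorithm 2 is then $\kappa$-competitive and sends at most $2\kappa V(\kappa)$ scalars in expectation.*

In particular, every $\kappa$-competitive binary protocol uses at least $V(\kappa)/\ln2$ bits in expectation. The next result shows that one-way protocols come close.

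**Theorem 4.3 (Finite messages).** *Suppose Algorithm 1, run on a chain $(\Omega^n)$, has information cost $\mathcal I$. For any $\lambda,\delta\in(0,1)$, there is a one-way protocol with a public seed in which each node sends one fixed-length binary message per round, the total length is at most*
$$\frac{(1+\lambda)\mathcal I}{\ln2}+KN\Big(1+\frac1\lambda\log_2\frac{KN}{\delta}\Big),$$
*and $D^n\preceq C(\Omega^n)+25p\sqrt\delta\,I$ for all $n$.*

Take a minimizing chain and $\sqrt\delta=\gamma/(25p(1+\|H\|^2))$, where $\gamma\in(0,1)$. The protocol is then $(\kappa+\gamma)$-competitive. Apart from the logarithmic overhead per message, it uses at most $(1+\lambda)\kappa$ times as many bits as any interactive $\kappa$-competitive protocol.

**Corollary 1.** *Fix $H$ and let $\rho=\sum_{k,n}\operatorname{rank}H_k^n$. As $\varepsilon\to0$,*
$$\mathcal I^*(1+\varepsilon)=V(1+\varepsilon)+o(1)=\frac\rho2\ln\frac1\varepsilon+O(1).$$

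At the price of a larger constant, the embeddings can be deterministic and can respect each node's own budget.

**Proposition 4.4.** *Suppose node $k$ writes $b_k$ bits in expectation in a $\kappa$-competitive protocol with prefix-free binary messages. For every $0<\eta<1/\kappa$, there is a deterministic one-way linear protocol that is $\kappa/(1-\eta\kappa)$-competitive and in which node $k$ sends at most $6b_k/\eta^2$ scalars.*

## 5 Examples

**The constant 2 is sharp.** Take $K=N=1$ and $H=\sqrt s\,I_p$ with $s>0$. Run Algorithm 1 with $\Omega^1=\omega I$. By Lemma B.2, its cost is $\frac p2\ln\frac{1+s\omega}{1-\omega}$ and its total error on $\xi$ is $p/(1+s\omega)$.

Any $m$ linear measurements chosen independently of the data leave total error at least $p-ms/(1+s)$. Domination therefore requires $\mathbb Em\ge p\omega(1+s)/(1+s\omega)$. The ratio of this bound to the cost tends to 2 as $\omega\to0$.

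**The factor $\kappa$ in Theorem 4.1(a) cannot be replaced by a constant.** This example is a scalar form of the construction of Krithivasan & Pradhan (2009). Take $N=1$ and $x_k=h\xi+w_k$ for $k=1,2$. Each node sends $\lfloor x_k\rfloor\bmod16$.

Whenever $|w_1-w_2|<7$, the difference of the messages, reduced to $[-8,8)$, is within 1 of $w_1-w_2$. So eight bits estimate $w_1-w_2$ with mean squared error below $1.01$, for every $h$.

Algorithm 1 sends $a_kx_k+g_k$ and costs at least $\frac12\ln(1+a_k^2h^2)$ for each $k$. If its cost stays bounded as $h\to\infty$, then $a_1,a_2\to0$. Its error on $w_1-w_2$ is at least the error given $\xi$, which is $\sum_k(1+a_k^2)^{-1}\to2$.

## 6 Conclusion

For Gaussian streams of known law with independent sensor noise, a one-way linear hierarchy is nearly optimal when all signal tasks must be served at nearly centralized accuracy. A convex program gives both the cost and the local models.

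These local models vary with time and may use their whole history. We do not treat the cost of learning them. We also leave open whether $\min\{\kappa,K\}$ in Theorem 4.1(b) can be replaced by an absolute constant.

## References

- T. Berger, Z. Zhang, H. Viswanathan. The CEO problem. *IEEE Trans. Inf. Theory*, 1996.
- Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky. *Comm. Pure Appl. Math.*, 2025.
- M. Cohen, C. Musco, J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.
- E. Ekrem, S. Ulukus. An outer bound for the vector Gaussian CEO problem. *IEEE Trans. Inf. Theory*, 2014.
- M. Gastpar, P. L. Dragotti, M. Vetterli. The distributed Karhunen–Loève transform. *IEEE Trans. Inf. Theory*, 2006.
- V. Kostina, B. Hassibi. The CEO problem with inter-block memory. *IEEE Trans. Inf. Theory*, 2021.
- D. Krithivasan, S. S. Pradhan. Lattices for distributed source coding: jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.
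- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.
- M. Mutný, M. Dereziński, A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- Y. Oohama. Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder. *IEEE Trans. Inf. Theory*, 2005.
- D. Peña, E. Smucler, V. Yohai. Forecasting multiple time series with one-sided dynamic principal components. *J. Amer. Statist. Assoc.*, 2019.
- D. Peña, V. Yohai. Forecasting high dimensional time series with dynamic dimension reduction. arXiv:2509.19418, 2025.
- V. Prabhakaran, D. Tse, K. Ramchandran. Rate region of the quadratic Gaussian CEO problem. *ISIT*, 2004a.
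- V. Prabhakaran, K. Ramchandran, D. Tse. On the role of interaction between sensors in the CEO problem. *Allerton*, 2004b.
- M. R. Rahmani, M. H. Yassaee, M. R. Aref. Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953, 2025.
- I. Schizas, G. Giannakis, Z.-Q. Luo. Distributed estimation using reduced-dimensionality sensor observations. *IEEE Trans. Signal Process.*, 2007.
- B. Sinopoli et al. Kalman filtering with intermittent observations. *IEEE Trans. Autom. Control*, 2004.
- T. Tanaka, K.-K. Kim, P. Parrilo, S. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 2017.
- Y. Uğur, I. Estella Aguerri, A. Zaidi. Vector Gaussian CEO problem under logarithmic loss and applications. *IEEE Trans. Inf. Theory*, 2020.
- J. Wang, J. Chen. Vector Gaussian multiterminal source coding. *IEEE Trans. Inf. Theory*, 2014.
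- J. Wang, J. Chen, X. Wu. On the sum rate of Gaussian multiterminal source coding: new proofs and results. *IEEE Trans. Inf. Theory*, 2010.
- W. Ye, P. Khanduri, J. Peng, F. Tian, J. Gao, J. Ding, Z.-L. Zhang, M. Hong. Distributed hierarchical decomposition framework for multimodal timeseries prediction. OpenReview fFKWs9HslJ.

## A Related work

**Centralized models.** Peña et al. (2019) and Peña & Yohai (2025) construct causal linear summaries of a series held at one site. For a single encoder of a Gauss–Markov source, Tanaka et al. (2017) reduce sequential rate-distortion to a log-determinant program and realize its solution by a noisy linear sensor. Algorithm 1 uses the same idea of factoring an increment of precision.

**Distributed estimation.** Gastpar et al. (2006) and Schizas et al. (2007) optimize within the class of linear encoders. Comparison with all encoders is the CEO problem (Berger et al., 1996). Its scalar memoryless Gaussian case was solved by Oohama (2005) and Prabhakaran et al. (2004a), and Prabhakaran et al. (2004b) study interaction in that case. Kostina & Hassibi (2021) treat causal coding of many independent copies of a scalar Gauss–Markov source. For memoryless vector sources, Ekrem & Ulukus (2014) and Wang & Chen (2014) give outer bounds under a covariance constraint, and Uğur et al. (2020) solve the logarithmic-loss version. When the covariance itself must be learned, interaction can reduce communication substantially (Rahmani et al., 2025).

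To our knowledge, no earlier result gives a dimension-free multiplicative characterization under a covariance constraint for real-time interactive protocols and general vector signals.

**Sources of the techniques.** For one round without interaction, the inequalities in Lemma B.1 are essentially those of Wang et al. (2010), Ekrem & Ulukus (2014) and Wang & Chen (2014). We show that in an interactive real-time protocol their matrices form a chain, which can be realized causally at no extra cost. Lemma B.3 then bounds the gap between the inner and outer bounds.

The probabilities in Algorithm 2 are online ridge leverage scores (Cohen et al., 2016), used here without oversampling. The concavity argument in Lemma B.4 follows Sinopoli et al. (2004); see also Chen et al. (2025). Mutný et al. (2020) give a related offline identity for determinantal sampling. Theorem 4.3 applies the Poisson matching method of Li & Anantharam (2021).

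## B Proofs

For $0\preceq\Omega\prec I$, define
$$G(\Omega)=\begin{bmatrix}I\\-\Omega H\end{bmatrix},\qquad
\Gamma(\Omega)=\begin{bmatrix}0&0\\0&I-\Omega\end{bmatrix}+G(\Omega)\,C(\Omega)\,G(\Omega)^\top .$$
The $\xi$-block of $\Gamma(\Omega)$ is $C(\Omega)$.

### B.1 Every protocol yields a chain

**Lemma B.1.** *Let $\mathcal I(\Pi)<\infty$. Put $\bar{\mathbf w}^n=\mathbb E[\mathbf w\mid\xi,M^n]$ and $\Omega^n=\operatorname{Cov}(\bar{\mathbf w}^n)$, with $\Omega^0=0$. Then $(\Omega^n)$ is a chain, and*
$$\mathbb E\operatorname{Cov}(\zeta\mid M^n)\succeq\Gamma(\Omega^n),\tag{5}$$
$$\mathcal I(\Pi)\ge-\tfrac12\ln\det D^N-\tfrac12\ln\det(I-\Omega^N).\tag{6}$$

*Proof.* **Block structure.** Given $\xi$ and the public seed, the $K$ pairs consisting of $\mathbf w_k$ and the seed of node $k$ are independent. Given $\xi$, the public seed and the current board, the next message is a function of just one pair. Revealing it therefore preserves conditional independence.

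The end of round $n$ is determined by the board and the public seed. By induction, $\mathbf w_1,\dots,\mathbf w_K$ are independent given $(\xi,M^n)$. Hence
$$I-\Omega^n=\mathbb E\operatorname{Cov}(\mathbf w\mid\xi,M^n)$$
is block diagonal.

**Support and monotonicity.** Noise from rounds after $n$ is independent of $(\xi,M^n)$, so $\bar{\mathbf w}^n=E^n\bar{\mathbf w}^n$. The sequence $\bar{\mathbf w}^n$ is a martingale, so its covariance increases with $n$.

**Information.** The board depends on $\zeta$ only through $\mathbf x$, and $\xi$ is independent of $\mathbf w$. Thus
$$\mathcal I(\Pi)=\mathsf I(\zeta;M^N)=\mathsf I(\xi;M^N)+\mathsf I(\mathbf w;\xi,M^N).$$
For a standard Gaussian vector $X$ and any $Y$, the maximum entropy property of the Gaussian law gives
$$\mathsf I(X;Y)\ge-\tfrac12\ln\det\mathbb E\operatorname{Cov}(X\mid Y).\tag{7}$$
Applying this to both terms proves (6). Since the cost is finite, $D^N\succ0$ and $\Omega^N\prec I$.

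**Error.** Fix $n$ and drop it from the notation. Let $z=\xi-H^\top\mathbf w$. Then $\mathbb E[z\mathbf x^\top]=H^\top-H^\top=0$. Hence $z$ is independent of $\mathbf x$ and the seeds, and therefore of $M$.

Put $\bar z=\mathbb E[z\mid\xi,M]=\xi-H^\top\bar{\mathbf w}$. Since $\mathbb E[\bar{\mathbf w}\xi^\top]=\mathbb E[\mathbf w\xi^\top]=0$, we have
$$\operatorname{Cov}(\bar z)=C(\Omega)^{-1},\qquad\mathbb E[\bar z\mid M]=0.$$
Decompose the error as
$$\zeta-\mathbb E[\zeta\mid M]=(0,\mathbf w-\bar{\mathbf w})+e,\qquad e=(\xi,\bar{\mathbf w})-\mathbb E[\zeta\mid M].\tag{8}$$
The two terms are uncorrelated, because $e$ is a function of $(\xi,M)$. The first has covariance $\operatorname{diag}(0,I-\Omega)$. For the second,
$$\mathbb E[e\bar z^\top]=\mathbb E\Big[\begin{bmatrix}\xi\\\bar{\mathbf w}\end{bmatrix}\bar z^\top\Big]=G(\Omega).$$
Expanding $\operatorname{Cov}\big(e-G(\Omega)C(\Omega)\bar z\big)\succeq0$ gives $\operatorname{Cov}(e)\succeq G(\Omega)C(\Omega)G(\Omega)^\top$. This proves (5). $\square$

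### B.2 Every chain is realized in real time

**Lemma B.2.** *After round $n$, Algorithm 1 has posterior covariance $\Gamma(\Omega^n)$ for $\zeta$. Its information cost is*
$$\tfrac12\ln\det(I+H^\top\Omega^NH)-\tfrac12\ln\det(I-\Omega^N).\tag{9}$$

*Proof.* Stack the messages through round $n$ as $\mathbf u=A\mathbf x+\mathbf g$, and write $\Omega=\Omega^n$. The increments telescope, so
$$A^\top A=L:=(I-\Omega)^{-1}-I,\qquad A^\top(I+AA^\top)^{-1}A=(I+L)^{-1}L=\Omega.$$
Given $\xi$, the vector $\mathbf u$ has mean $AH\xi$ and covariance $I+AA^\top$. Hence $\operatorname{Cov}(\xi\mid\mathbf u)=C(\Omega)$. Also,
$$\operatorname{Cov}(\mathbf w\mid\xi,\mathbf u)=I-\Omega,\qquad
\mathbb E[\mathbf w\mid\xi,\mathbf u]=(I+L)^{-1}A^\top\mathbf u-\Omega H\xi .$$
So in (8) we have $e=G(\Omega)(\xi-\mathbb E[\xi\mid\mathbf u])$, which gives the claimed covariance. All variables are jointly Gaussian, so (7) holds with equality for both terms of the cost. This gives (9). $\square$

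### B.3 The gap inequality

The linear scheme may reveal more about $\xi$ than the protocol it replaces, so (9) can exceed the right side of (6). The next lemma bounds the excess in terms of $\operatorname{tr}\Omega$, with no dimension factor.

**Lemma B.3.** *Let $\kappa\ge1$, $0\preceq\Omega\preceq I$, $0\prec D\preceq I$ and $D\preceq\kappa(I+H^\top H)^{-1}$. Then*
$$\ln\det(I+H^\top\Omega H)+\ln\det D\le(\kappa-1)\operatorname{tr}\Omega.$$

*Proof.* Put $B=HD^{1/2}$. The last hypothesis is equivalent to $D+B^\top B\preceq\kappa I$, that is,
$$B^\top B\preceq(\kappa-1)I+(I-D).$$
Write $B=U(B^\top B)^{1/2}$ with $U$ a partial isometry, and let $\Omega'=U^\top\Omega U$. Then $0\preceq\Omega'\preceq I$ and $\operatorname{tr}\Omega'\le\operatorname{tr}\Omega$. Since $I-D\succeq0$,
$$\operatorname{tr}(B^\top\Omega B)=\operatorname{tr}(\Omega'B^\top B)\le(\kappa-1)\operatorname{tr}\Omega+\operatorname{tr}(I-D).$$
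The left side of the lemma equals $\ln\det(D+B^\top\Omega B)$. By $\ln\det X\le\operatorname{tr}(X-I)$, it is at most $\operatorname{tr}(B^\top\Omega B)-\operatorname{tr}(I-D)$. Combining the two bounds completes the proof. $\square$

### B.4 From nats to coordinates

**Lemma B.4.** *Algorithm 2 dominates Algorithm 1. If Algorithm 1 has information cost $\mathcal I$, then Algorithm 2 sends at most $2\mathcal I$ scalars in expectation.*

*Proof.* Let $\pi_j=v_j/(1+v_j)$. The chain rule gives $\mathcal I=\frac12\sum_j\ln(1+v_j)$. Since $\pi_j\le\ln(1+v_j)$, the bound on the number of scalars follows.

Write $y_j=c_j^\top\zeta$. Observing $y_j$ exactly changes a Gaussian covariance $P$ into $F_j(P)$, where
$$a^\top F_j(P)\,a=\min_{t\in\mathbb R}(a-tc_j)^\top P(a-tc_j).$$
This formula shows that $F_j$ is monotone and concave in the semidefinite order. Explicitly, $F_j(P)=P-Pc_jc_j^\top P/(c_j^\top Pc_j)$, and $F_j(P)=P$ when the denominator vanishes.

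Let $P_j=\operatorname{Cov}(\zeta\mid u_1,\dots,u_j)$, so that $v_j=c_j^\top P_{j-1}c_j$. The noisy update satisfies
$$P_j=P_{j-1}-\frac{P_{j-1}c_jc_j^\top P_{j-1}}{1+v_j}=(1-\pi_j)P_{j-1}+\pi_jF_j(P_{j-1}).$$
Let $Q_j$ be the posterior covariance in Algorithm 2 after index $j$. It depends only on the first $j$ coins, and $Q_0=P_0=I$. Suppose $\mathbb EQ_{j-1}\preceq P_{j-1}$. Coin $j$ is independent of $Q_{j-1}$, so concavity and monotonicity give
$$\mathbb EQ_j=(1-\pi_j)\,\mathbb EQ_{j-1}+\pi_j\,\mathbb EF_j(Q_{j-1})\preceq(1-\pi_j)P_{j-1}+\pi_jF_j(P_{j-1})=P_j.$$
By induction this holds for every $j$, and in particular at the end of every round. $\square$

### B.5 Proof of Theorem 4.1

(a) Use the chain of Lemma B.1. Domination follows from (5) and Lemma B.2. By (6) and (9), the cost of Algorithm 1 exceeds $\mathcal I(\Pi)$ by at most
$$\Delta=\tfrac12\ln\det(I+H^\top\Omega^NH)+\tfrac12\ln\det D^N.$$
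Since $\Omega^N\preceq I$ and $D^N\preceq I$, we have $\Delta\le\frac12\ln\det(I+H^\top H)=\mathsf I(\xi;\mathbf x)$. Since $E^N=I$, Lemma B.3 applies with $D=D^N$. Together with (6), it gives
$$\Delta\le\tfrac{\kappa-1}2\operatorname{tr}\Omega^N\le-\tfrac{\kappa-1}2\ln\det(I-\Omega^N)\le(\kappa-1)\,\mathcal I(\Pi).$$

(b) Part (a) and Lemma B.4 give the bound $2\kappa\,\mathcal I(\Pi)$.

For the other bound, order the coordinates of $\mathbf x$ by round. Write $\mathbf x=\Lambda\mathbf w'$, where $\Lambda$ is lower triangular and invertible and $\mathbf w'$ is standard Gaussian. The first $n$ rounds of $\mathbf x$ and of $\mathbf w'$ determine each other linearly.

Thus $\Pi$ can be run by a single node that reads $\mathbf w'$. This is an instance of Assumption 1 with zero signal matrix, for which $\kappa=1$. The bound already proved yields a linear protocol that sends at most $2\mathcal I(\Pi)$ scalars in expectation and dominates $\Pi$ on $\mathbf w'$, hence on $\mathbf x$. It also dominates on $\zeta$, because $\zeta$ is a linear function of $\mathbf x$ plus a vector independent of $\mathbf x$ and the seeds.

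A scalar sent in round $n$ is a sum of $K$ linear functions, each involving one node's readings through round $n$. Let each node send its own summand. The resulting protocol is one-way, dominates $\Pi$, and sends at most $2K\mathcal I(\Pi)$ scalars in expectation. $\square$

### B.6 Proofs of Theorem 4.2 and Corollary 1

**Lower bound.** Let $\Pi$ be $\kappa$-competitive with finite cost, and take the chain of Lemma B.1. By (5) and (1),
$$C(\Omega^n)\preceq D^n\preceq\kappa C(E^n),$$
so (4) holds. In an orthonormal eigenbasis of $H^\top H$, the $i$-th diagonal entry of $D^N$ is at most $t_i=\min\{1,\kappa/(1+s_i)\}$. Hadamard's inequality gives $\det D^N\le\prod_it_i$. Now (6) yields $\mathcal I(\Pi)\ge V(\kappa)$.

**Upper bound.** Take a minimizing chain. Algorithm 1 is $\kappa$-competitive by (4) and Lemma B.2. Let $V_1$ and $V_2$ be the two terms of (3), and apply Lemma B.3 with $D=\operatorname{diag}(t_i)$ in the same basis. This gives
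$$\tfrac12\ln\det(I+H^\top\Omega^NH)\le V_1+\tfrac{\kappa-1}2\operatorname{tr}\Omega^N\le V_1+(\kappa-1)V_2.$$
So (9) is at most $V_1+\kappa V_2\le\kappa V(\kappa)$. The claim about Algorithm 2 follows from Lemma B.4. $\square$

**Corollary 1.** Let $\kappa=1+\varepsilon$. Let $R$ project onto $\bigoplus_{k,n}\operatorname{range}H_k^n$, a space of dimension $\rho$. The chain $\Omega^n=RE^n/\kappa$ is feasible, so $V_2\le\frac\rho2\ln(\kappa/\varepsilon)$.

Conversely, (2) and (4) imply
$$(E^nH)^\top(I-\Omega^N)E^nH\preceq H^\top(E^n-\Omega^n)H\preceq\varepsilon(I+H^\top H).$$
By block diagonality, $\|(I-\Omega_k^N)^{1/2}E_k^nH_k\|=O(\sqrt\varepsilon)$ for all $k$ and $n$. Subtracting consecutive values of $n$ shows that $\|(I-\Omega^N)^{1/2}R\|=O(\sqrt\varepsilon)$, with a constant depending only on $H$.

So $I-\Omega^N$ has at least $\rho$ eigenvalues of size $O(\varepsilon)$, and the rest are at most 1. Hence $V_2\ge\frac\rho2\ln\frac1\varepsilon-O(1)$. Finally, $V_1=O(1)$, and the gap $\varepsilon V(1+\varepsilon)$ in Theorem 4.2 tends to zero. $\square$

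### B.7 Proof of Theorem 4.3

Number the $KN$ vector messages of Algorithm 1 in order of time. Let $f_j$ be the density of $\mathbf u_j$ given $\mathbf x$, which its sender can evaluate. Let $q_j$ be its density given $\mathbf u_{<j}$. Put
$$\iota_j=\ln\frac{f_j(\mathbf u_j)}{q_j(\mathbf u_j)},\qquad\mathcal I_j=\mathbb E\iota_j,\qquad\text{so that }\sum_j\mathcal I_j=\mathcal I.$$

**A moment bound.** Condition on $\mathbf u_{<j}$, center and rotate. The channel to $\mathbf u_j$ splits into independent scalar channels $u=y+g$ with $y\sim\mathcal N(0,s)$. Such a channel contributes
$$\tfrac12\ln(1+s)+\tfrac12\Big(\frac u{\sqrt{1+s}}-g\Big)\Big(\frac u{\sqrt{1+s}}+g\Big)$$
to $\iota_j$. The two factors are uncorrelated Gaussians. So the last term has the law of $r\alpha\beta$, where $r^2=s/(1+s)$ and $\alpha,\beta$ are independent standard Gaussians. By Bernoulli's inequality,
$$\mathbb Ee^{\lambda r\alpha\beta}=(1-\lambda^2r^2)^{-1/2}\le(1+s)^{\lambda^2/2}.$$
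Multiplying over the scalar channels gives
$$\mathbb Ee^{\lambda\iota_j}\le e^{\lambda(1+\lambda)\mathcal I_j}.\tag{10}$$

**The code.** Message $j$ has length
$$\ell_j=\Big\lceil\frac{(1+\lambda)\mathcal I_j+\lambda^{-1}\ln(KN/\delta)}{\ln2}\Big\rceil.$$
These lengths sum to at most the stated bound. For each $j$, the public seed supplies an independent Poisson process of points $(\mathbf v,\tau)$, $\tau>0$, with Lebesgue intensity. Each point carries an independent uniform label in $\{0,1\}^{\ell_j}$.

The sender selects the point minimizing $\tau/f_j(\mathbf v)$ and transmits its label. The selected location has density $f_j$, and we take it as $\mathbf u_j$. Thus the selected locations have exactly the joint law of Algorithm 1. The minimum value $\theta$ is a standard exponential variable independent of $\mathbf u_j$. Given both, the remaining points form a Poisson process on $\{\tau>\theta f_j(\mathbf v)\}$.

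Among the points with the received label, the server selects the one minimizing $\tau/q_j(\mathbf v)$. It computes $q_j$ from its earlier decodings. To bound the probability of a first error, we may use the true $\mathbf u_{<j}$.

The conditional expected number of other points that have the same label and beat the sender's point is at most $2^{-\ell_j}\theta e^{\iota_j}$. Averaging over $\theta$ and using (10), the first error occurs at $j$ with probability at most
$$\mathbb E\min\{1,2^{-\ell_j}e^{\iota_j}\}\le2^{-\lambda\ell_j}\,\mathbb Ee^{\lambda\iota_j}\le\frac\delta{KN}.$$
So all messages are decoded correctly with probability at least $1-\delta$.

**The error.** Fix $n$, and let $\hat\xi$ be the estimate of Algorithm 1. Let $\xi'$ be the same linear estimate computed from the decoded messages, replaced by zero if its squared norm exceeds $\varrho=2p+3\ln(1/\delta)$.

The vector $\hat\xi$ is Gaussian with covariance at most $I$, and $\mathbb P(\chi_p^2>2p+3t)\le e^{-t}$ (Laurent & Massart, 2000). Hence $\xi'=\hat\xi$ outside an event of probability at most $2\delta$. For a unit vector $a$, Cauchy–Schwarz bounds the contribution of that event to $\mathbb E(a^\top(\xi-\xi'))^2$ by
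$$2\sqrt{6\delta}+4\varrho\delta\le25p\sqrt\delta .$$
The conditional mean given the board is at least as accurate as $\xi'$. $\square$

### B.8 Proof of Proposition 4.4

Take the chain of Lemma B.1, which satisfies (4). Let $Z$ consist of $\xi$, the public seed, and the noises and seeds of all nodes other than $k$. It is independent of $\mathbf w_k$. Given $Z$, the board is determined by the string of bits that node $k$ writes, and the possible strings form a prefix-free set. By (7),
$$\operatorname{tr}\Omega_k^N\le-\ln\det(I-\Omega_k^N)\le2\,\mathsf I(\mathbf w_k;\xi,M^N)\le2\,\mathsf I(\mathbf w_k;M^N\mid Z)\le2b_k\ln2.$$

In round $n$, node $k$ repeats the following step as long as possible. It picks a unit vector $a\in\operatorname{range}E_k^n$ that is orthogonal to its earlier choices and satisfies $a^\top\Omega_k^na>\eta^2/4$, and sends $a^\top\mathbf x_k$. These choices do not depend on the data. The chosen vectors are orthonormal and $\Omega_k^n\preceq\Omega_k^N$, so their number is at most
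$$4\operatorname{tr}\Omega_k^N/\eta^2\le6b_k/\eta^2 .$$

Let $P^n$ be the block-diagonal projection onto all vectors chosen through round $n$. For $a\in\operatorname{range}E^n$, the stopping rule gives
$$a^\top\Omega^na\le\big(\|P^na\|+\tfrac\eta2\|a-P^na\|\big)^2\le\|P^na\|^2+\eta\|a\|^2.$$
Thus $P^n\succeq\Omega^n-\eta E^n$. By (4), the server's posterior precision for $\xi$ satisfies
$$I+H^\top P^nH\succeq(\kappa^{-1}-\eta)(I+H^\top E^nH).$$
Inverting both sides proves the proposition. $\square$
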